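# The Exact Fleet Size for Stable Multi-Agent Routing with a Fixed or Slowly Changing Set of Bounded-Delay Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many agents a pickup-and-delivery fleet needs when a proportion $F$ of them may delay every pickup and drop-off by up to $\Delta$ steps. Francos, Garces and Gil gave a sufficient fleet size that grows linearly in $\Delta$. We determine the exact threshold for a bounded expected backlog. We assume a finite strongly connected map, i.i.d. demand with finite variance, and an adversarial set that is fixed or changes slowly in an explicit sense. The threshold is given by a linear program, and it stays bounded as $\Delta\to\infty$ whenever $F<1$. Below it, maximal delays destabilize every policy. Above it, a policy that knows only the map and $\Delta$ is stable. We also find the exact threshold of random assignment against adversaries that cannot see unassigned requests. For instantaneous assignment, we show that bursty demand can make the earlier fleet size too small by a factor approaching two, and we prove a replacement condition. Finally, for adversaries that delay by stalling and change at every step, we give a sufficient fleet size that is tight in the worst case over maps and demands.

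## I. Introduction

We consider a fleet of $N$ agents that serves randomly arriving pickup-and-delivery requests, each agent carrying one request at a time. Some agents are adversarial. They accept assignments like the others, but may take up to $\Delta$ extra steps to reach the pickup and $\Delta$ more to reach the drop-off. This is the *bounded-delay model* of Francos, Garces and Gil [1]. Our goal is to find the smallest fleet for which the expected number of outstanding requests can be kept bounded over time.

For cooperative fleets this question is well understood. Treleaven, Pavone and Frazzoli [2] found the stability threshold in Euclidean environments, in terms of the mean trip length and a Wasserstein distance. Dispatch rules with maximum stability on networks appear in [3], [4], and fleet-size bounds for matching policies appear in [5].

For fleets with a proportion $F$ of adversaries, the main theorem of [1] gives the sufficient condition
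$$N\ \ge\ \lambda\,(D_{\max}+2\Delta F) \tag{1}$$
for the random and instantaneous assignment policies. Here $\lambda$ is the arrival rate and $D_{\max}$ bounds the mean service time of a randomly chosen agent. Later work [6], [7] treats deadlines and location spoofing, and we know of no sharper condition for the bounded-delay model. Condition (1) is not matched by a lower bound for general policies. It is also derived for a workload criterion that presumes an agent is available for every incoming request, so it does not by itself bound the backlog.

Our approach draws on queueing control. Using backlogs as weights goes back to [8], and linear programs for the capacity of heterogeneous flexible servers appear in [9]. We take from [10], [11] the idea of freezing the weights during frames, whose length grows with the backlog in [11]. Maximizing a ratio of reward to time follows [12]. Scheduling with unknown service rates has been studied for slowly varying rates [13] and for oblivious adversaries [14]. The difficulty here is that an agent can react to the dispatcher, behaving well to earn trust and then exploiting it. Our main technical step shows that a probation period of fixed length prevents such behavior from lowering the capacity at all.

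Our contributions are the following. All concern finite strongly connected maps and i.i.d. demand with finite variance. The first three allow any adversarial set with at most $FN$ distinct members in each window of an explicit length (Assumption 1), which includes every fixed set.

- **The exact threshold** $\lambda D^\star(F)$. Below it, no policy withstands maximal delays (Theorem 2). Above it, one policy is stable without knowing the demand, $F$, or who the adversaries are (Theorem 3). For $0<F<1$ the threshold is strictly smaller than the bound in (1), and the ratio of the two is unbounded.
- **The exact threshold of random assignment**, when adversaries cannot see unassigned requests. It replaces the arithmetic mean in (1) by a harmonic mean (Theorem 4).
- **A backlog guarantee for instantaneous assignment**, with a factor $2$ in front of the travel time. An example with bursty demand shows that this factor cannot be lowered (Theorem 5).
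- **A worst-case tight condition for arbitrarily fast changes** of the adversarial set, when delays are caused by stalling (Theorem 6).

For a system designer, the first result means that not knowing the adversaries' identities costs no additional agents.

## II. Problem Formulation

This section sets out the model of [1] and the notion of stability that we use.

### A. Environment and Control Space

The map is a finite strongly connected directed graph with node set $V$, and each edge takes one time step. We write $d(u,v)$ for the shortest travel time and $\bar d$ for the diameter. In each step $t=1,2,\dots$, new requests arrive and a central server then assigns waiting requests to available agents. Initially all agents are available and no request waits. A request that has been picked up is carried to its destination by the same agent.

A policy is *non-idling* if, after the assignments of each step, either no request waits or no agent is available, and agents move only to serve their assigned requests.

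### B. Request Model

The *type* of a request is its ordered pair $k=(\rho_k,\delta_k)$ of distinct pickup and drop-off nodes. Let $\mathcal K$ be the set of all such pairs. The numbers $\eta_t$ of arrivals are i.i.d., with mean $\lambda>0$ and finite variance. Types are i.i.d. with law $p$ and independent of these numbers. The pickup $\rho$ and drop-off $\delta$ of a request may be dependent, and their marginals are $p_\rho$ and $p_\delta$. The vector $a_t\in\mathbb Z_{\ge0}^{\mathcal K}$ counts the arrivals of step $t$ by type, so $E[a_t]=\lambda p$.

The *nominal time* for an agent at $v$ to serve type $k$ is
$$w(v,k)=d(v,\rho_k)+d(\rho_k,\delta_k)\in[1,2\bar d].$$

### C. Adversarial Influence Model

Let $\Delta\ge1$ be an integer, and let $\mathcal A_t$ be the unknown set of agents that are adversarial at step $t$.

**Definition 1.** An agent at $v$ that is assigned a request of type $k$ is busy for $w(v,k)+e$ steps, and then becomes available at $\delta_k$. The delay $e$ is the sum of a pickup delay and a drop-off delay, each in $\{0,\dots,\Delta\}$. The request is *late* if $e>0$. This can happen only if the agent is adversarial at some step of the service.

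We use the notation
$$w_i(v,k)=w(v,k)+2\Delta i\quad(i=0,1),\qquad P=2\bar d+2\Delta,$$
$$m=1+\lceil \bar d/\Delta\rceil,\qquad \tau=(m+2)P.$$
No service lasts more than $P$ steps. An agent is *exposed* at step $t$ if it belongs to $\mathcal A_{t'}$ for some $t'$ with $|t'-t|\le\tau$. Fix an integer $A\in[0,N]$ and put $F=A/N$.

**Assumption 1.** At every step, at most $A$ agents are exposed.

A fixed set of at most $A$ adversaries satisfies this assumption. The set may also change forever and eventually include every agent. The window does not depend on $N$ or on the demand. Restrictions of this kind are familiar from proactive fault tolerance [15].

### D. Stability of a Policy

Let $Q_t\in\mathbb Z_{\ge0}^{\mathcal K}$ count the unassigned requests at the end of step $t$. At most $N$ further requests are in service. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 2.** A policy is *stable* if $\sup_t E\|Q_t\|_1<\infty$.

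This is the property that motivates [1]. The formal definition there is a workload criterion. It compares the expected total service time with the time available to the fleet, supposing that each step has at least as many available agents as new requests. We make no such supposition.

## III. Policies of Interest

We study the two policies of [1] and one new policy. All three are non-idling.

*Random assignment* $\hat\pi$ takes the waiting requests in order of arrival, breaking ties without regard to type. It gives each one to a uniformly random available agent.

*Instantaneous assignment* $\bar\pi$ considers the maximum-cardinality matchings between available agents and waiting requests. It picks one with the least total nominal time.

The *probation policy* $\pi^\star$ agrees with $\bar\pi$ when the backlog is small. Otherwise it steers each agent toward a cycle of trips that removes weighted backlog as fast as possible. To define it, consider the multigraph on $V$ with an arc $(v,k)$ from $v$ to $\delta_k$ for every $v\in V$ and $k\in\mathcal K$. For a nonzero weight vector $q\ge0$ and $i\in\{0,1\}$, let
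$$g_i=\max_{\text{cycles }C}\ \frac{\sum_{(v,k)\in C}q_k}{\sum_{(v,k)\in C}w_i(v,k)} .$$
Then $0<g_1\le g_0\le\|q\|$. The next lemma uses the standard construction of a max-plus eigenvector [16].

**Lemma 1.** For $i=0,1$ there is a function $h_i:V\to\mathbb R$ with
$$h_i(v)=\max_{k}\,\{q_k-g_iw_i(v,k)+h_i(\delta_k)\} \tag{2}$$
and $|h_i(u)-h_i(v)|\le g_i\bar d$ for all $u,v$. For every $v$, the maximum is attained by a type $\kappa_i(v)$ of positive weight.

*Proof.* Give arc $(v,k)$ the gain $q_k-g_iw_i(v,k)$. No cycle has positive gain, and some cycle has gain zero. Choose a node $v^*$ on the latter, and let $h_i(v)$ be the largest gain of a nonempty walk from $v$ to $v^*$. This is finite and $h_i(v^*)=0$. Splitting off the first arc gives (2). The bound on differences follows from (2) and $|w(u,k)-w(v,k)|\le\bar d$.

Suppose some node has no maximizer of positive weight. Choose such a node $v$ with $h_i(v)$ largest, and let $j$ be a maximizer at $v$. Since $q_j=0$,
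$$h_i(\delta_j)=h_i(v)+g_iw_i(v,j)>h_i(v).$$
Hence $\delta_j$ has a maximizer $k$ with $q_k>0$. The triangle inequality gives $w_i(v,k)\le w_i(v,j)+w_i(\delta_j,k)$, so
$$q_k-g_iw_i(v,k)+h_i(\delta_k)\ \ge\ h_i(\delta_j)-g_iw_i(v,j)=h_i(v).$$
Thus $k$ is a maximizer at $v$, a contradiction. ∎

**Algorithm 1: Probation policy.** Time is divided into consecutive frames. A frame that starts after step $s$ (initially $s=0$) runs as follows.

1. Set its length to $T=1+\lfloor\sqrt{\|Q_s\|/N}\rfloor$ and its weights to $q_k=(Q_{s,k}-NT)^+$.
2. If $q=0$, use $\bar\pi$ throughout the frame.
3. Otherwise compute $\kappa_0$ and $\kappa_1$, and set every agent's counter to $0$. Then, throughout the frame:
   - An available agent at $v$ with counter $0$ is *trusted*. It receives the oldest request of type $\kappa_0(v)$.
   - An available agent at $v$ with a positive counter is *on probation*. It receives the oldest request of type $\kappa_1(v)$.
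   - When an agent completes a request assigned in this frame, its counter is set to $m$ if the request was late. Otherwise the counter, if positive, decreases by one.

A frame contains at most $NT$ assignments, so types of positive weight never run out. Each frame needs two maximum-ratio cycle computations and two longest-path computations without positive cycles, all of which take polynomial time [17]. The policy does not use $\lambda$, $p$, $F$ or the sets $\mathcal A_t$.

## IV. Background: Known Conditions on the Fleet Size

We recall the result to be improved and one classical tool. Let $\delta'$ have law $p_\delta$ and be independent of $\rho$. Define
$$D_{\rm rand}=E[d(\delta',\rho)]+E[d(\rho,\delta)],\qquad D_0=\mathit{WD}(p_\delta,p_\rho)+E[d(\rho,\delta)].$$
Here $\mathit{WD}(p_\delta,p_\rho)$ is the minimum of $\sum_{u,v}\Gamma(u,v)d(u,v)$ over couplings $\Gamma$ of $p_\delta$ and $p_\rho$. Thus $D_0$ is the graph version of the cooperative constant of [2].

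The constant $D_{\max}$ of [1] is the larger of $D_{\rm rand}$ and the same expression with $\delta'$ replaced by an agent's initial location. Consequently $D_0\le D_{\rm rand}\le D_{\max}$.

**Theorem 1** (Theorems 4 and 5 in [1]). If the proportion of bounded-delay adversaries is at most $F$ and (1) holds, then $\hat\pi$ and $\bar\pi$ satisfy the workload criterion of [1] as the horizon tends to infinity.

Our proofs do not use Theorem 1. They do use Kingman's bound [18]: if $Y_1,Y_2,\dots$ are i.i.d. with mean $-\varepsilon<0$ and variance $\sigma^2$, then
$$E\Big[\sup_{n\ge0}\sum_{j\le n}Y_j\Big]\le\frac{\sigma^2}{2\varepsilon}. \tag{3}$$

## V. Theoretical Results

We first define the threshold and show that no policy can go below it. We then prove that the probation policy attains it. The remaining subsections treat random assignment, instantaneous assignment, and rapidly changing adversaries.

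### A. Characterizing the Fleet Sizes That Make Every Policy Unstable

Let class $0$ consist of the cooperative agents and class $1$ of the adversarial ones, with proportions $F_0=1-F$ and $F_1=F$. The variable $x^i_{vk}\ge0$ represents the fraction of requests that have type $k$ and are served by a class-$i$ agent coming from $v$. Define $D^\star(F)$ as the least $D$ for which the following system is feasible:
$$\begin{aligned}
\sum_{i,v}x^i_{vk}&\ge p_k &&\text{for all }k,\\
\sum_k x^i_{vk}&=\sum_u\sum_{k:\,\delta_k=v}x^i_{uk} &&\text{for all }i,v,\\
\sum_{v,k}w_i(v,k)\,x^i_{vk}&\le F_iD &&\text{for }i=0,1 .
\end{aligned} \tag{4}$$
The second line says that each $x^i$ is a circulation. It implies $\sum_{v,k}x^i_{vk}(f(v)-f(\delta_k))=0$ for every function $f$ on $V$.

To compare $D^\star(F)$ with (1), we use the weighted harmonic mean
$$H_F(D)=\Big(\frac{1-F}{D}+\frac{F}{D+2\Delta}\Big)^{-1}
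= D+2\Delta F-\frac{4\Delta^2F(1-F)}{D+2\Delta(1-F)} . \tag{5}$$

**Proposition 1.** We have
$$D_0\le D^\star(F)\le H_F(D_0)\le H_F(D_{\rm rand})\le D_{\max}+2\Delta F,$$
and the last inequality is strict for $0<F<1$. If $F<1$, then $D^\star(F)\le D_0/(1-F)$ for every $\Delta$.

*Proof.* Let $\Gamma$ be an optimal coupling, and put
$$\bar x_{vk}=\Gamma(v,\rho_k)\,p_k/p_\rho(\rho_k), \tag{6}$$
with $\bar x_{vk}=0$ when $p_k=0$. Then $\sum_v\bar x_{vk}=p_k$ and $\sum_{v,k} w(v,k)\bar x_{vk}=D_0$. The inflow and the outflow at $v$ both equal $p_\delta(v)$. Therefore
$$x^i=\frac{F_iH_F(D_0)}{D_0+2\Delta i}\,\bar x$$
satisfies (4) with $D=H_F(D_0)$.

For the lower bound, minimum-cost flow duality [17] gives a function $\phi$ with $\phi(v)-\phi(u)\le d(u,v)$ and $E[\phi(\rho)-\phi(\delta)]=\mathit{WD}(p_\delta,p_\rho)$. Put $y_k=d(\rho_k,\delta_k)+\phi(\rho_k)-\phi(\delta_k)$. Then
$$0\le y_k\le w_i(v,k)+\phi(v)-\phi(\delta_k).$$
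Summing against any solution of (4) gives $D_0=y\cdot p\le D$. The other claims follow from (5). ∎

For fixed $0<F<1$, the bound in (1) thus exceeds $\lambda D^\star(F)$ by an unbounded factor as $\Delta\to\infty$.

**Theorem 2.** Suppose that a fixed set of $A$ agents waits $\Delta$ steps at every pickup and at every drop-off. Consider any policy. It may know this set and all future requests, reposition empty agents, and reassign requests before pickup.

(a) If $N<\lambda D^\star(F)$, then $\liminf_t\|Q_t\|_1/t>0$ almost surely.

(b) If $N=\lambda D^\star(F)$ and $\eta_t$ is not constant, then $\liminf_tE\|Q_t\|_1/\sqrt t>0$.

In both cases the policy is unstable.

*Proof.* By Proposition 1, program (4) has a finite positive value. Linear programming duality gives a vector $y\ge0$, numbers $\theta_0,\theta_1\ge0$ and functions $f_0,f_1$ such that $y\cdot p=D^\star(F)$, $F_0\theta_0+F_1\theta_1=1$, and
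$$y_k\le\theta_iw_i(v,k)+f_i(v)-f_i(\delta_k)\qquad\text{for all }i,v,k. \tag{7}$$

Suppose a class-$i$ agent starts at $v_0$ and delivers types $k_1,\dots,k_n$ by step $t$. Put $v_j=\delta_{k_j}$. Whatever route it follows, $\sum_jw_i(v_{j-1},k_j)\le t$. Summing (7) gives
$$\sum_jy_{k_j}\le\theta_it+2\max_v|f_i(v)|.$$
We add this over the fleet and allow for the at most $N$ requests in service. For a constant $c$, we obtain
$$y\cdot Q_t\ \ge\ \sum_{s\le t}(y\cdot a_s-N)-c .$$

The summands are i.i.d. with mean $\lambda D^\star(F)-N$. The strong law of large numbers gives (a), and instability follows by Fatou's lemma. In case (b) the mean is zero, and the variance is finite and at least $\mathrm{Var}(\eta_1)D^\star(F)^2>0$. Since $y\cdot Q_t\ge0$, the central limit theorem gives (b). ∎

Intuitively, (4) saves agents in three ways. It minimizes empty travel, it reflects that slow agents receive fewer requests, and it can give long trips to adversaries so that they delay less often.

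The harmonic bound $H_F(D_0)$ captures only the first two savings. For example, take two-way roads of lengths $1$ and $\Delta^2$ that leave a common node. Let each request traverse one whole road in a uniformly random direction, using the long road with probability $\Delta^{-2}$. Giving the long trips to the adversaries shows that $D^\star(1/2)\le2+4/\Delta$, whereas $H_{1/2}(D_0)\to4$ as $\Delta\to\infty$.

### B. A Matching Sufficient Condition for Stability

We now show that the bound of Theorem 2 is attained without knowledge of the adversaries. For $\varepsilon>0$, measure the irregularity of the arrivals by
$$M_t=\max_{0\le s\le t}\Big\{\Big\|\sum_{s<t'\le t}(a_{t'}-\lambda p)\Big\|-\varepsilon(t-s)\Big\}.$$

**Theorem 3.** Under Assumption 1, if
$$N>\lambda D^\star(F),$$
then the probation policy is stable. Moreover, there are constants $C,\varepsilon>0$ such that $\|Q_t\|\le C(1+M_t)$ for all $t$. This bound holds for every arrival sequence with types in the support of $p$, and for all delays and adversarial sets allowed by Definition 1 and Assumption 1.

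Because the bound is pathwise, the adversaries may collude and may know all future requests. When $\eta_t$ is not constant, Theorems 2 and 3 show that some policy is stable against all adversaries obeying Assumption 1 **if and only if** $N>\lambda D^\star(F)$.

The proof rests on two lemmas. The first says that, up to a boundary term, no pattern of delays reduces the assigned weight below what $A$ known, maximally slow agents would allow.

**Lemma 2.** Under Assumption 1, consider a frame of $\pi^\star$ with length $T$ and weights $q\ne0$. Let $S$ count its assignments by type. Then
$$q\cdot S\ \ge\ \big((N-A)g_0+Ag_1\big)T-2NP\|q\| .$$

*Proof.* Give each agent a *quota* of $g_1$ for every step at which it is exposed, and $g_0$ for every other step. Since $g_1\le g_0$, Assumption 1 makes the fleet's quota at least $(N-A)g_0+Ag_1$ per step. It therefore suffices to show that the weight assigned to each agent is at least its quota for the frame minus $2Pg_0$.

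Fix an agent. It spends at most $P$ steps finishing earlier work. After that it serves requests assigned in this frame without a break, at least until the frame ends. Split these requests into maximal runs of trusted assignments ($i=0$) and probation assignments ($i=1$). The runs alternate, and the first is trusted.

Consider a run of $n$ requests with total nominal time $W$ and total delay $Z$. It lasts $W+Z$ steps. Every assignment attains the maximum in (2), so the terms $h_i$ telescope, and Lemma 1 gives
$$\text{weight of the run}\ \ge\ g_i\,(W+2\Delta i\,n-\bar d). \tag{8}$$

If a request is late, the agent is exposed during the $\tau=(m+2)P$ steps that begin with its assignment. These steps cover that request, the next $m$ requests of the frame, and at least $\bar d$ further steps. We use this fact for both kinds of run.

*Probation runs.* Every request of the run has a late request among its $m$ predecessors. The agent is therefore exposed throughout, and the run's quota is $g_1(W+Z)$. By (8),
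$$\text{weight}-\text{quota}\ \ge\ g_1(2\Delta n-Z-\bar d)\ \ge\ -g_1\bar d .$$
If a trusted run follows, the last $m$ requests were on time. Then $Z\le2\Delta(n-m)$, so
$$\text{weight}-\text{quota}\ \ge\ g_1(2\Delta m-\bar d). \tag{9}$$

*Trusted runs other than the first.* Only the last request of a trusted run can be late. Hence $Z\le2\Delta$, and the agent is exposed during the last $Z$ steps of the run. It is also exposed during the first $\bar d$ steps, because the run follows a late request and $m$ on-time requests. So at most $(W-\bar d)^+$ steps of the run are unexposed, and
$$\text{quota}\ \le\ g_0(W-\bar d)^++g_1(\bar d+2\Delta).$$
Weights are nonnegative, so (8) shows that the weight is at least $g_0(W-\bar d)^+$. Thus
$$\text{weight}-\text{quota}\ \ge\ -g_1(\bar d+2\Delta). \tag{10}$$

Pair each such trusted run with the probation run before it. The right-hand sides of (9) and (10) add up to $2g_1(\Delta(m-1)-\bar d)$, which is nonnegative by the choice of $m$.

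Three losses remain:

- The initial steps lose at most $g_0P$.
- The first trusted run loses at most $g_0(\bar d+2\Delta)$, by (8).
- A final unpaired probation run loses at most $g_0\bar d$.

Their sum is $2Pg_0$. Discarding the quota of any steps after the frame only helps. ∎

The second lemma turns a guarantee for single frames into a bound on the backlog. It is proved in Appendix I.

**Lemma 3.** Suppose a policy uses the frames and weights of Algorithm 1. Suppose also that, for some $\mu\in(\lambda,N]$, every frame satisfies
$$q\cdot S\ \ge\ \mu T\,(q\cdot p)-2NP\|q\| . \tag{11}$$
Then there are $C,\varepsilon>0$, depending only on $\mu$, $\lambda$, $p$, $N$, $P$ and $|\mathcal K|$, such that $\|Q_t\|\le C(1+M_t)$ for every arrival sequence with types in the support of $p$. Under the request model of Section II-B, the policy is stable.

*Proof of Theorem 3.* Consider a frame with $q\neq0$, and let $x$ be optimal in (4). Then
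$$q\cdot p\ \overset{(a)}{\le}\ \sum_{i,v,k}q_kx^i_{vk}\ \overset{(b)}{\le}\ \sum_ig_i\sum_{v,k}w_i(v,k)x^i_{vk}\ \overset{(c)}{\le}\ D^\star(F)\,(F_0g_0+F_1g_1).$$
Step (a) uses the first line of (4). Step (b) uses (2), where the terms $h_i$ cancel because $x^i$ is a circulation. Step (c) uses the last line of (4).

Lemma 2 now gives (11) with $\mu=N/D^\star(F)\in(\lambda,N]$. Frames with $q=0$ satisfy (11) trivially, so Lemma 3 completes the proof. ∎

Intuitively, an agent on probation is budgeted for the full delay, so each on-time trip yields a surplus of $2\Delta$ steps. By the time it regains trust, it has paid for its next late trip and for both changes of route.

### C. The Exact Threshold for Random Assignment

Random assignment serves requests in order, so an adversary that sees the queue could time its return to select its next trip. We exclude this in the present subsection only. The analysis in [1] likewise treats a request as independent of the agent that receives it.

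**Assumption 2.** The adversaries' decisions do not depend on the types of requests that have not yet been assigned.

Call an interval $(s,t]$ *saturated* if $Q_{t'}\neq0$ for all $t'\in(s,t]$. Under a non-idling policy, every agent is busy throughout such an interval. Let $T=t-s$, and let $W$ and $Z$ be the total nominal time and total delay of the requests assigned in the interval. Then
$$W+Z\ \ge\ N(T-P). \tag{12}$$

**Theorem 4.** Under Assumptions 1 and 2, random assignment is stable if $N>\lambda H_F(D_{\rm rand})$, that is, if
$$\lambda<\frac{N-A}{D_{\rm rand}}+\frac{A}{D_{\rm rand}+2\Delta}.$$
If $N<\lambda H_F(D_{\rm rand})$ and a fixed set of $A$ agents always incurs the full delay, then its backlog grows linearly almost surely.

*Proof.* Write $D=D_{\rm rand}$ and $\mu=N/H_F(D)$. Fix $\epsilon>0$ and an interval $(s,t]$ of length $T$. Number the requests that agent $\ell$ receives in this interval as $1,\dots,n_\ell$. Let $w_j$ be their nominal times, and let $\chi_j$ indicate that request $j$ is late. Appendix II shows that, except with probability $Ce^{-cT}$, every agent satisfies
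$$\sum_{j\le n_\ell}w_j\le n_\ell D+\epsilon T+2P,\qquad
\sum_{j\le n_\ell-2}\chi_jw_{j+2}\ge D\sum_{j\le n_\ell}\chi_j-\epsilon T-2P. \tag{13}$$
The constants $C,c>0$ do not depend on $s$ or $t$.

Suppose that (13) holds and the interval is saturated. Let $n$ be the number of its assignments, and let $n'$ be the number of those that are late. If request $j$ is late, its agent is exposed throughout requests $j$ and $j+2$, because $3P\le\tau$. We count the delay steps of each late request $j$ and the nominal steps of request $j+2$. No step is counted twice, and all lie in $(s,t+P]$. Assumption 1 and (13) therefore give
$$Z+Dn'\le AT+O(\epsilon T+1).$$
Since $Z\le2\Delta n'$, it follows that
$$Z\le\frac{2\Delta}{D+2\Delta}\,AT+O(\epsilon T+1).$$
Together with (12) and the first part of (13), this yields
$$n\ \ge\ \frac1D\Big(N-\frac{2\Delta A}{D+2\Delta}\Big)T-O(\epsilon T+1)=\mu T-O(\epsilon T+1).$$
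The implied constants depend only on $N$ and $P$.

Fix $\mu'\in(\lambda,\mu)$ and take $\epsilon$ small. Then the probability that a given interval of length $T$ is saturated and has fewer than $\mu'T$ assignments is at most $C'e^{-cT}$. Looking back from $t$ to the last step with an empty queue, we obtain
$$E\|Q_t\|_1\le E\Big[\max_{s\le t}\sum_{s<t'\le t}(\eta_{t'}-\mu')\Big]+\sum_{T\ge1}\mu'T\,C'e^{-cT}.$$
By (3), this is bounded uniformly in $t$.

For the converse, Appendix II shows that each agent serves an i.i.d. list of types. Apply the strong law separately to its odd and even trips. The first $n$ trips of a class-$i$ agent then take $(1+o(1))\,n(D+2\Delta i)$ steps. So the fleet receives at most $(\mu+o(1))t$ assignments by step $t$, while $(\lambda+o(1))t$ requests arrive. ∎

By (5), Theorem 4 strictly relaxes (1) for the same policy whenever $0<F<1$.

It also supersedes the instability condition in Theorem 3 of [1], which does not carry over to Definition 2. For a single request type on a straight two-way road, that condition reads $N<\lambda(D_{\rm rand}+2\Delta F)$. Yet the expected backlog is bounded as soon as $N>\lambda H_F(D_{\rm rand})$.

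### D. A Sharp Factor of Two for Instantaneous Assignment

One might expect $\bar\pi$ to be stable whenever $\hat\pi$ is. However, when requests outnumber available agents, cheap matches now can force expensive ones later. The example below is in the spirit of the bad instances for nearest-neighbor tours in [19]. From here on, a fraction with denominator $1-F=0$ is read as $+\infty$.

**Theorem 5.** (a) Under Assumption 1, every non-idling policy, and in particular $\bar\pi$, is stable if
$$N>\lambda\min\Big\{\frac{2D_{\rm rand}}{1-F},\ 2D_{\rm rand}+2\Delta\Big\}.$$

(b) For every $N\ge1$ and $n\ge3$ there is an instance, with requests arriving in bursts of size $nN$, in which
$$N=\lambda\,n(n-2),\qquad D_{\max}=D_{\rm rand}=1+\tfrac12(n+1)^2,\qquad D_0\le\tfrac32(n+1).$$
In this instance the backlog of $\bar\pi$ grows linearly almost surely, whatever the delays.

*Proof.* (a) Let $\alpha(v)=E[d(v,\rho)]$, and put
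$$y_k=E[d(\rho,\delta)]+E[d(\delta,\rho_k)]+d(\rho_k,\delta_k)+\alpha(\delta_k).$$
Then $y_k\ge1$ and $y\cdot p=2D_{\rm rand}$. Averaging the inequality $d(v,\rho_k)\le d(v,\rho)+d(\rho,\delta)+d(\delta,\rho_k)$ gives
$$w(v,k)\le y_k+\alpha(v)-\alpha(\delta_k).$$

Let $s\le t$ be the last time with $Q_s=0$. Let $S$ count the assignments in the saturated interval $(s,t]$, which has length $T$. Telescoping along each agent's trips gives $W\le y\cdot S+N\bar d$. An agent serving a late request is exposed, so $Z\le A(T+P)$. Also $Z\le2\Delta\|S\|_1$. By (12), there is a constant $c$ with
$$y\cdot S\ge(N-A)T-c,\qquad (y+2\Delta\mathbf 1)\cdot S\ge NT-c .$$

Now $Q_t=\sum_{s<t'\le t}a_{t'}-S$. If $2\lambda D_{\rm rand}<N-A$, the first inequality and (3) bound $E[y\cdot Q_t]$ uniformly in $t$. If $\lambda(2D_{\rm rand}+2\Delta)<N$, the second does the same for $E[(y+2\Delta\mathbf1)\cdot Q_t]$.

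(b) Take $n$ equally likely types $(\rho_j,\delta_j)$ on $2n$ distinct nodes, with an edge from each $\rho_j$ to $\delta_j$. For all $i,j$, add a directed path from $\delta_i$ to $\rho_j$, through new nodes, of length
$$j+n^2\,\mathbf 1\{j\ge i\}.$$
These paths are shortest paths. Indeed, any route from $\delta_i$ to $\rho_j$ ends with an added path that pays the term $j$. If $j\ge i$, the index cannot decrease along every added path of the route, so the route also pays a term $n^2$.

Start the agents at independent locations with law $p_\delta$. Then
$$D_{\max}=D_{\rm rand}=1+\frac{n+1}2+n^2\cdot\frac{n+1}{2n},$$
which is the stated value. Coupling $\delta_i$ with $\rho_{i-1}$ for $i>1$, and $\delta_1$ with $\rho_n$, gives $D_0\le1+\frac{n+1}2+n$. Let $\eta_t=nN$ with probability $1/(n^2(n-2))$, and $\eta_t=0$ otherwise. Then $N=\lambda n(n-2)$.

For every $i$, the cost of serving type $j$ from $\delta_i$ is strictly increasing in $j$. Hence $\bar\pi$ never leaves a request waiting while assigning one of higher index, since exchanging the two would lower the cost. Between bursts, each agent therefore receives nondecreasing indices. It follows that each of its trips lasts more than $n^2$ steps, except possibly its first trip and its first trip after each burst.

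Let $B_t$ be the number of bursts by step $t$. Each agent has received at most $(1+B_t)+(1+t/n^2)$ assignments, so
$$\|Q_t\|_1\ge N\big((n-1)B_t-t/n^2-2\big).$$
After division by $t$, the right-hand side tends almost surely to $N/(n^2(n-2))>0$. ∎

Fix $F$ and $\Delta$, and let $n\to\infty$ in (b). The ratio of $N$ to the bound in (1) tends to $2$, so the coefficient $2$ of $D_{\rm rand}$ in (a) cannot be replaced by a smaller constant. Moreover $N/(\lambda D^\star(F))\to\infty$, so $\bar\pi$ can fail with arbitrarily many times the threshold of $\pi^\star$.

The bursts violate the supposition in [1] that an agent is available for every incoming request. The example shows that, without this supposition, (1) does not bound the backlog of $\bar\pi$.

### E. Adversarial Sets That Change at Every Step

Lastly we drop Assumption 1. In its place we limit only the number of agents that misbehave simultaneously.

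**Assumption 3.** We have $|\mathcal A_t|\le A$ for all $t$. Each step of delay is a step at which the agent is adversarial and stands still.

For $i\in\{0,1\}$, let $\pi_i$ be Algorithm 1 with the counters ignored and $\kappa_i$ used for every agent. Put
$$D_{\rm fast}=\min\Big\{\frac{D_0}{1-F},\ D_0+2\Delta\Big\}.$$

**Theorem 6.** (a) Under Assumption 3, the policy $\pi_0$ is stable if $N>\lambda D_0/(1-F)$, and $\pi_1$ is stable if $N>\lambda(D_0+2\Delta)$. Hence $N>\lambda D_{\rm fast}$ suffices for a stable policy to exist.

(b) For all $N$, $A$, $\Delta$ and every integer $L\ge1$, there are a map and a type distribution with $D_0=D_{\rm rand}=2L$ that have the following property. Some adversary obeying Assumption 3 makes every policy unstable whenever $N<\lambda D_{\rm fast}$.

*Proof.* (a) In a frame with $q\neq0$, each agent's requests form a single run, to which (8) applies.

Under $\pi_1$, the run lasts at least $T-P$ steps and at most $W+2\Delta n$ steps. Hence $q\cdot S\ge Ng_1(T-P-\bar d)$.

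Under $\pi_0$, at most $AT$ agent-steps of the frame are delays. The nominal times of the runs therefore total at least $N(T-P)-AT$, and $q\cdot S\ge g_0\big((N-A)T-N(P+\bar d)\big)$.

Summing (2) against the circulation (6) gives $q\cdot p\le g_i(D_0+2\Delta i)$. Thus (11) holds with $\mu=N/(D_0+2\Delta)$ for $\pi_1$, and with $\mu=(N-A)/D_0$ for $\pi_0$. Lemma 3 applies in both cases.

(b) Take a two-way path of length $L$, with every request going from its first node to its last. Let $f=\min\{F,\Delta/(L+\Delta)\}$. Make agent $\ell\in\{0,\dots,N-1\}$ adversarial at step $t$ exactly when
$$\lfloor tf+\ell/N\rfloor>\lfloor(t-1)f+\ell/N\rfloor,$$
and let it stand still at all such steps.

The identity $\sum_\ell\lfloor x+\ell/N\rfloor=\lfloor Nx\rfloor$ gives $|\mathcal A_t|\le\lceil Nf\rceil\le A$. In any $L+\Delta$ consecutive steps, an agent is adversarial at most $\lceil(L+\Delta)f\rceil\le\Delta$ times. Each leg of a trip has length at most $L$, so it is delayed by at most $\Delta$, as Definition 1 requires.

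By step $t$, each agent has moved at most $(1-f)t+1$ times, and each delivery after its first needs $2L$ moves. The long-run delivery rate is therefore at most $N(1-f)/(2L)=N/D_{\rm fast}$, which is less than $\lambda$. ∎

Start the agents in (b) at the drop-off, so that $D_{\max}=2L$. If $0<F<1$ and $L>\Delta(1-F)$, then $D_{\rm fast}>D_{\max}+2\Delta F$. Some limit on how fast the adversarial set changes is therefore necessary, both for Theorem 3 and for any backlog guarantee under (1).

## VI. Case Study: Taxicab Routing in San Francisco

We evaluate the formulas with the estimates reported in [1], and run no new simulations. These estimates are $\lambda\approx1.02$, $E[d(\rho,\delta)]\approx16.27$, and a mean random pickup distance of about $17.62$. They give $D_{\rm rand}\approx33.89$. As in [1], we take $\Delta=15$.

| $F$ | Bound (1) | $\lambda H_F(D_{\rm rand})$, threshold of $\hat\pi$ | $\lambda H_F(D_0)$, bound for $\pi^\star$ (indicative) |
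|---|---|---|---|
| 2/5 | 46.8 | 42.6 | 23.7 |
| 3/5 | 52.9 | 48.1 | 28.6 |
| 4/5 | 59.0 | 55.4 | 35.9 |

The last column uses the Wasserstein estimate $1.09$ from [1]. That distance is defined there with the Euclidean metric, whereas $D_0$ uses travel times. The column is therefore not a certified fleet size.

With these estimates, Theorem 4 also accounts for an observation in [1]. There, random assignment with $N=35$ was unstable at $F=2/5$, although instability was predicted only for $F>1/2$. In fact two maximally delaying adversaries suffice, since $33/33.89+2/63.89\approx1.005<1.02$.

## VII. Conclusion

For a fixed or slowly changing set of bounded-delay adversaries, the fleet-size threshold for a bounded expected backlog is $\lambda D^\star(F)$. A probation rule attains it without knowing the demand or the adversaries. We also obtained the threshold of random assignment against adversaries that cannot see the queue, a sharp factor of two for instantaneous assignment, and a worst-case tight bound for rapidly changing adversaries that stall.

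In the last two settings, the exact threshold on a given map remains open. We have not optimized the constants in the backlog bound, and we do not know the shortest window $\tau$ for which the threshold remains $\lambda D^\star(F)$.

## Appendix I

This appendix proves Lemma 3. Let $p_{\min}$ be the smallest positive entry of $p$, and set
$$\gamma=\tfrac12(\mu-\lambda)p_{\min}\le N/2,\qquad\beta=\gamma/(8N).$$
Fix $t$. For $s\le t$, define
$$X_s=\sum_{s<t'\le t}(a_{t'}-\lambda p),\qquad z_s=Q_s+X_s.$$
Then $z_t=Q_t$. In each step, $z$ changes by $\lambda p$ minus that step's assignment vector, so it moves a distance of at most $2N$.

Call $s$ a *boundary* if a frame starts after step $s$. Call a boundary *regular* if $\|Q_s\|\ge R$ and $\|X_s\|\le\beta\|Q_s\|$, where the constant $R>0$ is chosen below.

**Drift at a regular boundary.** Suppose the frame starting at a regular boundary $s$ ends by step $t$. Put $z'=z_{s+T}=z_s+T\omega$, where $\omega=\lambda p-S/T$ and $\|\omega\|\le2N$. Below, $o(1)$ denotes terms that vanish as $R\to\infty$, uniformly in $s$, $t$ and the sample path.

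As $R\to\infty$, we have $T\to\infty$ and $T/\|Q_s\|\to0$. Also $\|q-Q_s\|\le NT\sqrt{|\mathcal K|}$. Hence $\|z'-q\|\le(\beta+o(1))\|q\|$. For large $R$, both $q$ and $z'$ are therefore nonzero, and
$$\Big\|\frac{z'}{\|z'\|}-\frac q{\|q\|}\Big\|\le\frac{2\|z'-q\|}{\|q\|}\le2\beta+o(1).$$

Since $q\ge0$ vanishes outside the support of $p$, we have $q\cdot p\ge p_{\min}\|q\|$. So (11) gives $\omega\cdot q/\|q\|\le-2\gamma+o(1)$. For $R$ large enough,
$$\frac{\omega\cdot z'}{\|z'\|}\le-2\gamma+4N\beta+o(1)\le-\gamma .$$
By the Cauchy–Schwarz inequality,
$$\|z'\|-\|z_s\|\le\frac{(z'-z_s)\cdot z'}{\|z'\|}\le-\gamma T. \tag{14}$$

**Summing the drift.** The boundary $0$ is not regular, because $Q_0=0$. Let $s_0$ be the last non-regular boundary in $[0,t]$, and let $s_1$ be the last boundary in $[0,t]$. Denote the lengths of their frames by $T_0$ and $T_1$. All frames strictly between these two satisfy (14). Since $2N+\gamma\le3N$,
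$$\|Q_t\|\le\|z_{s_0}\|-\gamma(t-s_0)+3N(T_0+T_1). \tag{15}$$

Non-regularity gives $\|Q_{s_0}\|\le R+\|X_{s_0}\|/\beta$. Also $T_0\le1+\|Q_{s_0}\|$. With $C_1=1+(1+3N)/\beta$, it follows that
$$\|z_{s_0}\|+3NT_0\le C_1\|X_{s_0}\|+(1+3N)R+3N .$$

At most $N$ requests are assigned per step, and $t-s_1\le T_1-1$. Therefore
$$N(T_1-1)^2\le\|Q_{s_1}\|\le\|Q_t\|+N(T_1-1).$$
This implies $T_1\le2+\sqrt{\|Q_t\|}$, and so
$$3NT_1\le\tfrac12\|Q_t\|+6N+\tfrac92N^2.$$

Substitute both estimates into (15) and take $\varepsilon=\gamma/C_1$. For a constant $C_2$,
$$\tfrac12\|Q_t\|\le C_2+C_1\big(\|X_{s_0}\|-\varepsilon(t-s_0)\big)\le C_2+C_1M_t .$$
This is the pathwise bound.

**Taking expectations.** Bounding the Euclidean norm by the $\ell_1$ norm gives
$$M_t\le\sum_{k}\sum_{\sigma=\pm1}\ \max_{s\le t}\sum_{s<t'\le t}\Big(\sigma\,(a_{t',k}-\lambda p_k)-\frac{\varepsilon}{|\mathcal K|}\Big).$$
Read backward from $t$, each inner sum is a random walk with negative drift and finite variance. By (3), $\sup_tE[M_t]<\infty$, so the policy is stable. ∎

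## Appendix II

This appendix proves (13). Under $\hat\pi$ and Assumption 2, no decision depends on a request's type before that request is assigned. We may therefore give each agent its own infinite i.i.d. list of types with law $p$, and reveal the next entry whenever it receives a request. This leaves the law of the assignments and of $\|Q_t\|_1$ unchanged.

Fix an agent, and let $k_1,k_2,\dots$ be the entries still unused after step $s$. They are i.i.d. and independent of the past. For $j\ge2$, put $w_j=w(\delta_{k_{j-1}},k_j)$. Set $\chi_j=0$ if entry $j$ is never used.

The value of $\chi_j$ is settled without revealing $k_{j+1},k_{j+2},\dots$. The variable $w_{j+2}$ depends only on $k_{j+1}$ and $k_{j+2}$, and it has mean $D=D_{\rm rand}$. Hence
$$E[\,w_{j+2}-D\mid k_1,\dots,k_j,\chi_1,\dots,\chi_j\,]=0 .$$
It follows that $w_{j+2}-D$ and $\chi_j(w_{j+2}-D)$ are martingale difference sequences when $j$ is restricted to odd values, and likewise for even values. Their terms are bounded in absolute value by $P$.

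By the Azuma–Hoeffding inequality, a given partial sum of at most $T$ such terms exceeds $\epsilon T/2$ in absolute value with probability at most $2\exp(-\epsilon^2T/(8P^2))$. Take a union bound over the $N$ agents, the four sequences, and all numbers of terms up to $T$. The total failure probability is at most
$$8NT\exp\big(-\epsilon^2T/(8P^2)\big)\le Ce^{-cT}.$$

Outside this event, we may apply the bounds to the random number $n_\ell\le T$ of assignments. Add the odd and even sums over $j\le n_\ell-2$. The first two nominal times contribute at most $2P$, and the last two indicators contribute at most $2D\le2P$. This gives (13). ∎

## References

[1] R. M. Francos, D. Garces, and S. Gil, "Provably stable multi-agent routing with bounded-delay adversaries in the decision loop," arXiv:2504.00863, 2025.

[2] K. Treleaven, M. Pavone, and E. Frazzoli, "Asymptotically optimal algorithms for one-to-one pickup and delivery problems with applications to transportation systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

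[3] D. Kang and M. W. Levin, "Maximum-stability dispatch policy for shared autonomous vehicles," *Transportation Research Part B*, vol. 148, 2021.

[4] L. Li, T. Pantelidis, J. Y. J. Chow, and S. E. Jabari, "A real-time dispatching strategy for shared automated electric vehicles with performance guarantees," arXiv:2006.15615, 2020.

[5] D. Garces, S. Bhattacharya, D. Bertsekas, and S. Gil, "Approximate multiagent reinforcement learning for on-demand urban mobility problem on a large map," in *Proc. IEEE ICRA*, 2024.

[6] R. M. Francos, D. Garces, O. E. Akgün, and S. Gil, "Operational reliability of deadline-constrained task assignment: Stability characterization and adversarial routing," arXiv:2511.05715, 2025.

[7] R. M. Francos, D. Garces, O. E. Akgün, N. D. Bastian, and S. Gil, "Trust-aware sequential decision making and rollout planning for resilient multi-robot systems," arXiv:2608.25690, 2026.

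[8] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[9] S. Andradóttir, H. Ayhan, and D. G. Down, "Dynamic server allocation for queueing networks with flexible servers," *Operations Research*, vol. 51, 2003.

[10] G. D. Çelik, L. B. Le, and E. Modiano, "Dynamic server allocation over time varying channels with switchover delay," arXiv:1203.0696, 2012.

[11] G. D. Çelik, S. C. Borst, P. A. Whiting, and E. Modiano, "Dynamic scheduling with reconfiguration delays," *Queueing Systems*, vol. 83, 2016.

[12] M. J. Neely, "Dynamic optimization and learning for renewal systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[13] Z. Yang, R. Srikant, and L. Ying, "Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB," arXiv:2209.01126, 2022.

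[14] J. Huang, L. Golubchik, and L. Huang, "Queue scheduling with adversarial bandit learning," arXiv:2303.01745, 2023.

[15] M. Castro and B. Liskov, "Practical Byzantine fault tolerance and proactive recovery," *ACM Trans. Computer Systems*, vol. 20, 2002.

[16] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[17] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*. Prentice Hall, 1993.

[18] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[19] G. Gutin, A. Yeo, and A. Zverovich, "Traveling salesman should not be greedy: Domination analysis of greedy-type heuristics for the TSP," *Discrete Applied Mathematics*, vol. 117, 2002.
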